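# SHARP SUMMABILITY OF THE PENALTY ERROR FOR BOX CONSTRAINED VARIATIONAL INEQUALITIES WITH CONTINUOUS UNIFORM P-FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kebaili and Benterki proved that the penalty approximation $x_r$ of the solution $\bar x$ of a box constrained variational inequality satisfies $\|x_r-\bar x\|=O(r^{-1/2})$ if the mapping $F$ is continuous and strongly monotone and the box contains the origin. We consider an arbitrary box in $\mathbb R^n$, $n\ge2$, and assume only that $F$ is a continuous uniform P-function. Along geometrically increasing parameters $r_k$, the numbers $\sqrt{r_k}\,\|x_{r_k}-\bar x\|$ are shown to belong to $\ell^{2d}$, where $d=\min\{m,n-1\}$ and $m\ge1$ is the number of active constraints. Conversely, every nonnegative sequence in $\ell^{2d}$ is the sequence of scaled errors of the projected iterates for some such problem. For continuous strongly monotone mappings with modulus $\alpha$, the exact space is $\ell^2$, and $\int_0^\infty\|x_r-\bar x\|^2\,dr\le2\|F(\bar x)\|^2/\alpha$, where the constant 2 is optimal. The characterization for P-functions extends to power penalties and to continuous uniform $\xi$-P-functions.

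*Keywords:* box constrained variational inequality; power penalty; uniform P-function; strongly monotone operator; error estimate; cube packing

*MSC 2020:* 47J20, 65K15, 90C33

## 1. Introduction

Box constrained variational inequality problems (BVIP) include complementarity problems and discretized obstacle problems, see [2]. A penalty approach replaces such a problem by an equation depending on a parameter $r$. The basic question is how fast the solution $x_r$ of this equation approaches the solution $\bar x$ of BVIP.

Penalty terms of power $1/p$ were studied for linear complementarity problems in [10], and for nonlinear and mixed ones in [3], [4], where errors of order $r^{-p/\xi}$ were obtained for $\xi$-monotone mappings. Bounded complementarity problems with continuous $\xi$-monotone mappings were treated in [11], together with a faster rate in the Lipschitz strongly monotone case. Uniform $\xi$-P-functions were introduced in [9] to obtain the order $r^{-p/\xi}$ for a related penalty method without monotonicity. The closest work is that of Kebaili and Benterki [5]. Their Theorem 2.5 states, for $p=1$, that
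$$\|x_r-\bar x\|\le c_1/\sqrt r$$
whenever $F$ is continuous and strongly monotone and the box contains the origin.

For merely continuous mappings, estimates of this kind say that the scaled error $r^{p/\xi}\|x_r-\bar x\|$ is bounded. Our purpose is to replace boundedness by the exact condition. For the penalty of [5], a continuous $F$ and geometrically increasing parameters, the results are as follows.

- If $F$ is a uniform P-function and $m\ge1$ constraints are active at $\bar x\in\mathbb R^n$, the scaled errors belong to $\ell^{2\min\{m,n-1\}}$ (Theorem 2.6).
- If $F$ is strongly monotone, they belong to $\ell^2$, with a bound independent of the dimension (Theorem 2.7).
- In both classes, every nonnegative sequence in the indicated space occurs as the scaled error of the projected iterates (Theorem 4.3).

Thus the hypotheses of [5, Theorem 2.5] are weakened and its conclusion is strengthened. To our knowledge, neither the summability nor its dependence on the number of active constraints has been observed before.

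Several tools are classical. Comparing two values of a regularization parameter is a standard device for monotone operators, see [1]. Lemma 2.4 is a form of Hardy's inequality. The ordering of cubes in Lemma 4.1 is that of Lebesgue's curve, also called the Morton order [6], [7]. The idea of describing decay by integrability rather than by a single rate appears, for convex gradient flows, in [8].

The error estimates are proved in Section 2 and applied to the penalty algorithm in Section 3. Section 4 contains the examples which show their sharpness, and Section 5 concludes the paper.

We write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the Euclidean and maximum norms, $[z]_+=\max\{z,0\}$, and $\mathrm{Pr}_C$ for the projection onto $C$. The normal cone of a closed interval $I$ at $z\in I$ is denoted by $N_I(z)$. It is monotone: if $z>z'$, $v\in N_I(z)$ and $v'\in N_I(z')$, then $v\ge v'$.

**1.1. The problem and its penalty formulation.** Let $n\ge2$, $F\colon\mathbb R^n\to\mathbb R^n$ and $C=\prod_{i=1}^nC_i$, where $C_i$ is a nonempty closed interval with endpoints $l_i\le u_i$, possibly infinite. The problem BVIP asks for $\bar x\in C$ such that
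$$\langle F(\bar x),x-\bar x\rangle\ge0\quad\forall\,x\in C. \tag{1.1}$$
Equivalently, $-F_i(\bar x)\in N_{C_i}(\bar x_i)$ for all $i$. The $i$th constraint is called *active* if $\bar x_i\in\{l_i,u_i\}$.

**1.1.1. The penalized problem.** Fix $p>0$ and put
$$B_i(x)=[x_i-u_i]_+^{1/p}-[l_i-x_i]_+^{1/p},\quad i=1,\dots,n.$$
For $r>0$, we seek $x_r\in\mathbb R^n$ satisfying
$$F(x_r)+rB(x_r)=0. \tag{1.2}$$
The choice $p=1$ gives the operator $B(x)=x-\mathrm{Pr}_C(x)$ of [5].

**Definition 1.1.** A sequence $(r_k)_{k\ge0}$ of positive numbers is *admissible*, with ratio $\theta>1$, if $r_{k+1}\ge\theta r_k$ for all $k$.

Every subsequence of an admissible sequence is admissible.

## 2. Theoretical aspect of the penalized problem

Let $\xi\ge2$. We use the following assumptions, in which $\alpha$ is a positive constant.

**(A1)** $F$ is continuous.

**(A2)** $F$ is $\xi$-monotone:
$$\langle F(x)-F(y),x-y\rangle\ge\alpha\|x-y\|^\xi\quad\forall\,x,y\in\mathbb R^n.$$

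**(A2′)** $F$ is a uniform $\xi$-P-function:
$$\max_i\,(F_i(x)-F_i(y))(x_i-y_i)\ge\alpha\|x-y\|^\xi\quad\forall\,x,y\in\mathbb R^n.$$

For $\xi=2$, these are strong monotonicity and the uniform P-property. Assumption (A2) implies (A2′) with the constant $\alpha/n$.

**Remark 2.1.** Nothing is lost by requiring $\xi\ge2$. Applying (A2′) to $N$ equal parts of a unit segment on the first axis gives $F_1(1,0,\dots,0)-F_1(0)\ge\alpha N^{2-\xi}$ for all $N$, which is impossible if $\xi<2$.

**Lemma 2.2.** *Under* (A1) *and* (A2′), *the problems* (1.1) *and* (1.2) *have unique solutions, and $x_r\to\bar x$ as $r\to\infty$. Moreover, $L=\sup_{r>0}\|F(x_r)\|_\infty$ is finite and*
$$\|x_r-\mathrm{Pr}_C(x_r)\|_\infty\le L^pr^{-p}. \tag{2.1}$$

*Proof.* Each $B_i$ is a nondecreasing function of $x_i$ alone. Hence $E=F+rB$ satisfies (A2′), and
$$\|E(x)-E(y)\|\ge\alpha\|x-y\|^{\xi-1}.$$
So $E$ is injective and has closed range. The range is also open, by invariance of domain. Thus $E$ is bijective and $x_r$ is well defined.

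Taking $x=x_r$ and a fixed $y\in C$, we get $\alpha\|x_r-y\|^{\xi-1}\le\|F(y)\|$. Therefore $(x_r)$ is bounded and $L<\infty$, and (2.1) follows from (1.2).

Equation (1.2) also gives $\langle F(x_r),x-\mathrm{Pr}_C(x_r)\rangle\ge0$ for $x\in C$. By (2.1), every cluster point of $x_r$ as $r\to\infty$ solves (1.1). Finally, two solutions $x,y$ of (1.1) satisfy $(F_i(x)-F_i(y))(x_i-y_i)\le0$ for all $i$, so they coincide. □

**2.1. Summability of the errors.** Rather than comparing $x_r$ with $\bar x$, we compare two penalized solutions. Put
$$w_i(r)=\frac{|F_i(x_r)|^{p+1}}{p+1},\qquad W=\frac{L^{p+1}}{p+1},$$
so that $0\le w_i(r)\le W$. Assumptions (A1) and (A2′) are in force in the next three lemmas.

**Lemma 2.3.** *For $0<r<r'$ and every $i$,*
$$(F_i(x_r)-F_i(x_{r'}))\,(x_r-x_{r'})_i\le(r^{-p}-r'^{-p})\,(w_i(r')-w_i(r)). \tag{2.2}$$

*Proof.* Let $f(z)=|z|^{p+1}/(p+1)$, with derivative $\dot f$. Put $s=r^{-p}$, $v=-F_i(x_r)$ and $z=(\mathrm{Pr}_C(x_r))_i$, and define $s',v',z'$ in the same way from $r'$. By (1.2),
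$$v\in N_{C_i}(z),\qquad (x_r)_i=z+s\dot f(v),$$
and likewise for $r'$. The left-hand side of (2.2) therefore equals
$$(v'-v)(z-z')+s\dot f(v)(v'-v)+s'\dot f(v')(v-v').$$
The first term is nonpositive by monotonicity of the normal cone. Since $f$ is convex, the sum of the other two is at most
$$s(f(v')-f(v))+s'(f(v)-f(v'))=(s-s')(f(v')-f(v)).\qquad\square$$

In particular, $\alpha\|x_r-x_{r'}\|^\xi\le W|r^{-p}-r'^{-p}|$, so $r\mapsto x_r$ is continuous.

For an admissible sequence $(r_k)$ with ratio $\theta$, we write
$$x^k=x_{r_k},\qquad e_k=r_k^{p/\xi}\|x^k-\bar x\|,\qquad\delta_k=\inf_{j>k}\|x^k-x^j\|.$$

**Lemma 2.4.** *For every $q\ge1$,*
$$\sum_ke_k^q\le(1-\theta^{-p/\xi})^{-q}\sum_k\big(r_k^{p/\xi}\delta_k\big)^q.$$

*Proof.* Let $S_k=\sup_{j\ge k}\|x^j-\bar x\|$. For $j>k$ we have $\|x^k-\bar x\|\le\|x^k-x^j\|+S_{k+1}$. Hence $S_k\le\delta_k+S_{k+1}$. Since $S_k\to0$, we obtain $S_k\le\sum_{j\ge0}\delta_{k+j}$, and so
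$$e_k\le\sum_{j\ge0}\theta^{-jp/\xi}\,r_{k+j}^{p/\xi}\delta_{k+j}.$$
The assertion follows from the triangle inequality in $\ell^q$. □

The next lemma is the central step. It associates with the iterates a family of disjoint cubes in a bounded set.

**Lemma 2.5.** *Let $I\subset\{1,\dots,n\}$ have $d\ge1$ elements, and suppose that $F_i(x^k)=0$ for all $k$ and all $i\notin I$. Then*
$$\sum_ke_k^{\xi d}\le\left(\frac{2W}{\alpha(1-\theta^{-p/\xi})^\xi}\right)^d.$$

*Proof.* Put $b_k=\alpha r_k^p\delta_k^\xi$. Suppose that $b_k>0$, and let $j>k$. By (A2′) and (2.2), there is an index $i$ such that
$$0<\alpha\delta_k^\xi\le\alpha\|x^k-x^j\|^\xi\le(r_k^{-p}-r_j^{-p})(w_i(r_j)-w_i(r_k)).$$
This index belongs to $I$, and
$$w_i(r_j)\ge w_i(r_k)+b_k. \tag{2.3}$$
In particular, $b_k\le W$.

The cubes $\prod_{i\in I}[w_i(r_k),w_i(r_k)+b_k)$, which are empty when $b_k=0$, lie in $[0,2W]^d$. By (2.3), they are pairwise disjoint. Comparing volumes gives $\sum_kb_k^d\le(2W)^d$. It remains to apply Lemma 2.4 with $q=\xi d$. □

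If no constraint is active, then $F(\bar x)=0$ and $x_r=\bar x$ for every $r$. All other cases are covered by our main theorem.

**Theorem 2.6.** *Let* (A1) *and* (A2′) *hold. Suppose that exactly $m\ge1$ constraints are active at $\bar x$, and put $d=\min\{m,n-1\}$. Then, for every admissible sequence $(r_k)$,*
$$\sum_k\big(r_k^{p/\xi}\|x_{r_k}-\bar x\|\big)^{\xi d}<\infty. \tag{2.4}$$
*Moreover, $\|x_r-\bar x\|=o(r^{-p/\xi})$ as $r\to\infty$, and*
$$\int_1^\infty\big(r^{p/\xi}\|x_r-\bar x\|\big)^{\xi d}\,\frac{dr}r<\infty.$$

*Proof.* Suppose first that $m\le n-1$. If the $i$th constraint is not active, then $x^k_i$ is interior to $C_i$ for large $k$, and hence $F_i(x^k)=0$. After finitely many terms are discarded, Lemma 2.5 applies with $I$ the set of active indices. This gives (2.4).

Suppose now that $m=n$. Let $K_i=\{k:F_i(x^k)=0\}$ for $i=1,\dots,n$, and let $K_0$ be the set of the remaining indices $k$. If $K_i$ is infinite for some $i\ge1$, Lemma 2.5 applies to the corresponding subsequence with $I=\{1,\dots,n\}\setminus\{i\}$. Thus $\sum_{k\in K_i}e_k^{\xi(n-1)}<\infty$ for each $i\ge1$.

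For $k\in K_0$, all components of $B(x^k)$ are nonzero, so $\mathrm{Pr}_C(x^k)$ is a vertex of $C$. There are finitely many vertices and $\mathrm{Pr}_C(x^k)\to\bar x$. Hence $\mathrm{Pr}_C(x^k)=\bar x$ for all large $k\in K_0$. For these $k$, (2.1) gives
$$e_k\le\sqrt n\,L^pr_k^{-p(1-1/\xi)},$$
which decays geometrically. This proves (2.4).

Finally, let $\rho_k$ maximize $r^{p/\xi}\|x_r-\bar x\|$ on $[2^k,2^{k+1}]$. Both $(\rho_{2k})$ and $(\rho_{2k+1})$ are admissible, so (2.4) yields
$$\sum_k\ \max_{2^k\le r\le2^{k+1}}\big(r^{p/\xi}\|x_r-\bar x\|\big)^{\xi d}<\infty.$$
The last two assertions follow. □

Under monotonicity, the dependence on $m$ and $n$ disappears.

**Theorem 2.7.** *Let* (A1) *and* (A2) *hold. For every admissible sequence with ratio $\theta$,*
$$\sum_kr_k^p\|x_{r_k}-\bar x\|^\xi\le\frac{\sum_i|F_i(\bar x)|^{p+1}}{\alpha(p+1)(1-\theta^{-p/\xi})^\xi}. \tag{2.5}$$
*If $p=1$ and $\xi=2$, then for $r_k=\theta^kr_0$,*
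$$\sum_kr_k\|x_{r_k}-\bar x\|^2\le\frac{\sqrt\theta+1}{\sqrt\theta-1}\,\frac{\|F(\bar x)\|^2}{2\alpha}, \tag{2.6}$$
*and in this case we also have*
$$\int_0^\infty\|x_r-\bar x\|^2\,dr\le\frac{2\|F(\bar x)\|^2}{\alpha}. \tag{2.7}$$

*Proof.* Let $w=\sum_iw_i$. Summing (2.2) over $i$ and using (A2), we obtain
$$\alpha r_k^p\delta_k^\xi\le\alpha r_k^p\|x^k-x^{k+1}\|^\xi\le\big(1-(r_k/r_{k+1})^p\big)\big(w(r_{k+1})-w(r_k)\big).$$
Thus $w(r_k)$ is nondecreasing. Its limit is $\bar w=\sum_i|F_i(\bar x)|^{p+1}/(p+1)$. Put $\gamma=\sup_k(1-(r_k/r_{k+1})^p)\le1$. Summing over $k$ and applying Lemma 2.4, we get
$$\sum_ke_k^\xi\le\frac{\gamma\bar w}{\alpha(1-\theta^{-p/\xi})^\xi}.$$
This proves (2.5). It also proves (2.6), where $\gamma=1-\theta^{-1}$.

Now integrate (2.6) over $r_0\in[R,\theta R]$ with respect to $dr_0/r_0$. The result is
$$\int_R^\infty\|x_r-\bar x\|^2\,dr\le\log\theta\,\frac{\sqrt\theta+1}{\sqrt\theta-1}\,\frac{\|F(\bar x)\|^2}{2\alpha}.$$
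Letting $\theta\downarrow1$ and $R\downarrow0$ gives (2.7). □

## 3. The algorithm and its convergence

**3.1. Algorithm.** We consider the scheme of [5], with an arbitrary power $p$ and without a stopping test.

1. Choose $\theta>1$, and set $r_0=1$, $k=0$.
2. Compute the solution $x^k$ of $F(x)+r_kB(x)=0$.
3. Set $r_{k+1}=\theta r_k$, increase $k$ by one and repeat step 2.

**3.2. Convergence of the algorithm.** In the setting of [5], the known estimate is $\|x^k-\bar x\|=O(\theta^{-k/2})$. The next result improves it by a factor $\varepsilon/\sqrt k$ outside a set of iterations of density zero.

**Theorem 3.1.** *Put $q=\xi d$ under the assumptions of Theorem* 2.6, *or $q=\xi$ under those of Theorem* 2.7. *For every $\varepsilon>0$, the inequality*
$$\|x^k-\bar x\|\le\varepsilon\,k^{-1/q}\,\theta^{-kp/\xi}$$
*holds for all $k\ge1$ outside a set $K_\varepsilon$ with $\sum_{k\in K_\varepsilon}1/k<\infty$. In particular, $K_\varepsilon$ has density zero.*

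*Proof.* If the inequality fails at $k$, then $1/k<(e_k/\varepsilon)^q$. The right-hand side is summable by Theorem 2.6 or 2.7. Furthermore, for $N>N_0$,
$$\frac{\#(K_\varepsilon\cap[1,N])}N\le\frac{N_0}N+\sum_{k\in K_\varepsilon,\ k>N_0}\frac1k.$$
Let $N\to\infty$ and then $N_0\to\infty$. □

## 4. Extremal examples

In this section, $\Delta$ denotes the difference between the values of a quantity at two given points.

**4.1. An example with fixed size.** We show that the constant 2 in (2.7) cannot be reduced.

**Example 1.** Let $p=1$, $C=[-1,1]\times[-1,0]$ and $\varepsilon>0$. Put
$$c=\frac{\sqrt{8\varepsilon}}{1+2\varepsilon}\le1,\qquad\phi(y)=c[y]_+^{1/2+\varepsilon},\qquad g(y)=[y]_+^{2\varepsilon},$$
$$F(t,y)=\big(2(t-\phi(y)),\ y+g(y)-1\big).$$
Since $g'=(\phi')^2$ away from zero, the Cauchy–Schwarz inequality gives $\Delta y\,\Delta g\ge(\Delta\phi)^2$. Consequently,
$$\langle\Delta F,\Delta x\rangle\ge(\Delta t)^2+(\Delta y)^2+(\Delta t-\Delta\phi)^2.$$
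Thus (A2) holds with $\xi=2$ and $\alpha=1$. The solution is $\bar x=0$, and $\|F(\bar x)\|=1$.

Let $y_*\in(0,1)$ solve $y_*+y_*^{2\varepsilon}=1$. The function $r(y)=(1-y^{2\varepsilon})/y-1$ decreases from $\infty$ to $0$ on $(0,y_*)$, and $-r'(y)\ge y^{-2}(1-y^{2\varepsilon})$. Substitution in (1.2) shows that $x_{r(y)}=(\phi(y),y)$. Hence
$$\int_0^\infty\|x_r-\bar x\|^2\,dr\ge c^2\int_0^{y_*}y^{2\varepsilon-1}(1-y^{2\varepsilon})\,dy=\frac{2(1-y_*^2)}{(1+2\varepsilon)^2}.$$
As $\varepsilon\to0$, we have $y_*\to0$, and the right-hand side tends to 2.

**4.2. Examples with variable sizes.** We now reverse the argument of Lemma 2.5. We first arrange cubes of prescribed sizes in the order required by (2.3), and then construct a mapping which passes through their centres.

**Lemma 4.1.** *Let $d\ge1$, $0<\varepsilon\le1$, and let $\beta_k>0$ satisfy $\sum_k\beta_k^d<\infty$. There exist $\lambda>0$ and points $c^k\to0$ in $\mathbb R^d$ such that, with $b_k=\lambda\beta_k$, the cubes $c^k+[-3b_k,3b_k]^d$ lie in $[0,\varepsilon]^d$, and*
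$$\text{for all }k<j\text{ there is }i\text{ such that }\ c_i^j+3b_j\le c_i^k-3b_k. \tag{4.1}$$

*Proof.* Divide $[0,1]^d$ into $2^d$ cubes of side $1/2$. Label them by words in $\{0,1\}^d$, the $i$th letter being 1 for the upper half in direction $i$. Match them, in lexicographic order, with the $2^d$ equal subintervals of $[0,1]$ taken from left to right. Repeat this inside each cube and its interval. The intervals of generation $h$, of length $2^{-dh}$, then correspond to the dyadic cubes of side $2^{-h}$. Inclusions are preserved, and $[0,2^{-dh}]$ corresponds to $[0,2^{-h}]^d$.

Suppose that two of these intervals have disjoint interiors. They lie in different children of their smallest common ancestor. In some position $i$, the label of the left child has the letter 0 and that of the right child has the letter 1. So every point in the cube of the left interval has $i$th coordinate at most that of every point in the cube of the right interval.

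After multiplying $(\beta_k)$ by a constant, we may assume that $2\sum_k(2\beta_k)^d\le1$. Choose integers $h_k$ with $\beta_k\le2^{-h_k}<2\beta_k$, and set
$$T_k=2\sum_{j\ge k}2^{-dh_j}\le1.$$
The interval $[T_{k+1},T_k]$ has length $2\cdot2^{-dh_k}$, so it contains an interval of generation $h_k$. The corresponding cubes are ordered as required in (4.1). They tend to the origin because $T_k\to0$. Finally, shrink the $k$th cube about its centre to side $\beta_k$, and multiply the whole configuration by $\varepsilon$. □

**Lemma 4.2.** *Let $c^k,b_k$ be as in Lemma* 4.1. *Let $0<\eta<1$, and let $(\sigma_k)$ be a decreasing positive sequence such that the intervals $[(1-\eta)\sigma_k,(1+\eta)\sigma_k]$ are pairwise disjoint. Let $y^k\in\mathbb R^d$ satisfy $|y_i^k-\sigma_k|\le\eta\sigma_k/8$ for all $i,k$.*

*Then there is a continuous $G\colon\mathbb R^d\to[0,1]^d$ with $G(0)=0$ and $G(y^k)=c^k$ such that the following hold for all $y,y'$, where $g=G(y)$ and $g'=G(y')$.*

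(a) *Some index $i$ satisfies $|y_i-y_i'|\ge\frac13\|y-y'\|_\infty$ and $(y_i-y_i')(g_i-g_i')\ge0$.*

(b) *If $\|g-c^k\|_\infty\le b_k$, then*
$$\max_i\,(y_i-y_i')(g_i-g_i')\ge\frac\eta8\,\sigma_kb_k\,\min\Big\{1,\frac{\|g-g'\|_\infty}{b_k}\Big\}^2.$$

*Proof.* We proceed in four steps. Note that $\sigma_k\to0$.

*Step 1. Auxiliary functions.* For $g\in[0,1]^d$, put
$$\Phi(g)=\sup_k\ \sigma_k\min\Big\{1,\ \min_i\frac{[g_i-c_i^k+3b_k]_+}{b_k}\Big\}.$$
This function is continuous because $\sigma_k\to0$. It is nondecreasing in each variable, and $\Phi(0)=0$. Moreover,
$$\Phi(g)=\sigma_k\quad\text{if }\|g-c^k\|_\infty\le2b_k. \tag{4.2}$$
Indeed, at such a point the $k$th term equals $\sigma_k$, the earlier terms vanish by (4.1), and the later terms are smaller.

Choose a continuous strictly increasing function $\omega$ on $[0,1]$ with $\omega(0)=0$ and $\omega(c_i^k)\le\eta\sigma_k/8$ for all $i,k$. For instance, take
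$$\omega(z)=\frac\eta8\sum_{h\ge1}2^{-h}\rho_h\Big[z-\frac1h\Big]_+,\qquad\rho_h=\min\big(\{\sigma_0\}\cup\{\sigma_k:\|c^k\|_\infty>1/h\}\big).$$
Here $\rho_h>0$ because $c^k\to0$.

Next, let $\chi(z)=\max\{-1,\min\{z,1\}\}$ and
$$\mu_k(\sigma)=\tfrac14\big[\eta\sigma_k-|\sigma-\sigma_k|\big]_+,\qquad\tau_{ki}=\frac{4(y_i^k-\sigma_k-\omega(c_i^k))}{\eta\sigma_k}\in[-1,1].$$
For $z\in[0,1]$ and $\sigma\ge0$, define
$$\Lambda_i(z,\sigma)=\sigma+\sum_k\mu_k(\sigma)\Big(\tau_{ki}+\chi\Big(\frac{z-c_i^k}{2b_k}\Big)\Big).$$
The functions $\mu_k$ have disjoint supports and Lipschitz constant $1/4$, and they tend uniformly to zero. Hence $\Lambda_i$ is continuous, nondecreasing in $z$, and zero at $\sigma=0$. Also,
$$\tfrac12(\sigma-\sigma')\le\Lambda_i(z,\sigma)-\Lambda_i(z,\sigma')\le\tfrac32(\sigma-\sigma')\quad\text{for }\sigma\ge\sigma'. \tag{4.3}$$

*Step 2. Definition of $G$.* Given $y\in\mathbb R^d$, we seek $g\in[0,1]^d$ such that
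$$y_i-\omega(g_i)-\Lambda_i(g_i,\Phi(g))\in N_{[0,1]}(g_i),\quad i=1,\dots,d. \tag{4.4}$$
A variational inequality with a continuous mapping on a nonempty compact convex set has a solution [2, Corollary 2.2.5]. Therefore such a $g$ exists.

Let $(y,g)$ and $(y',g')$ satisfy (4.4), and put $\sigma=\Phi(g)$, $\sigma'=\Phi(g')$. If $g_i>g_i'$, the strict monotonicity of $\omega$ and the monotonicity of the normal cone give
$$y_i-y_i'>\Lambda_i(g_i,\sigma)-\Lambda_i(g_i',\sigma').$$
The reverse strict inequality holds if $g_i<g_i'$. When $\sigma\ge\sigma'$, we deduce from (4.3), for either choice of $s\in\{\sigma,\sigma'\}$, that
$$g_i>g_i'\ \Longrightarrow\ y_i-y_i'>\tfrac12(\sigma-\sigma')+\Lambda_i(g_i,s)-\Lambda_i(g_i',s)\ge\tfrac12(\sigma-\sigma'), \tag{4.5}$$
$$g_i<g_i'\ \Longrightarrow\ y_i-y_i'<\tfrac32(\sigma-\sigma'). \tag{4.6}$$

Suppose that $y=y'$ and, without loss of generality, $\sigma\ge\sigma'$. By (4.5), $g\le g'$ componentwise. Hence $\sigma=\sigma'$, and by symmetry $g=g'$.

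Thus (4.4) defines a mapping $g=G(y)$. Its graph is closed and its values lie in a compact set, so it is continuous. Clearly $G(0)=0$. By (4.2) and the choice of $\tau_{ki}$, we have $\omega(c_i^k)+\Lambda_i(c_i^k,\Phi(c^k))=y_i^k$. Hence $G(y^k)=c^k$.

*Step 3. Proof of* (a). We may assume that $y\ne y'$ and $\sigma\ge\sigma'$.

Suppose first that $\|y-y'\|_\infty>\frac32(\sigma-\sigma')$, and take $i$ with $|y_i-y_i'|=\|y-y'\|_\infty$. If $g_i>g_i'$, then $y_i>y_i'$ by (4.5). If $g_i<g_i'$, then (4.6) forces $y_i<y_i'$. So this index satisfies (a).

Otherwise $0<\|y-y'\|_\infty\le\frac32(\sigma-\sigma')$. Since $\Phi$ is nondecreasing and $\sigma>\sigma'$, there is $i$ with $g_i>g_i'$. For this index, (4.5) gives $y_i-y_i'>\frac12(\sigma-\sigma')\ge\frac13\|y-y'\|_\infty$.

*Step 4. Proof of* (b). Now $\sigma=\sigma_k$ by (4.2). Put $D=\min\{b_k,\|g-g'\|_\infty\}$. We may assume that $D>0$. We claim that some index $i$ satisfies
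$$|g_i-g_i'|\ge D,\qquad(g_i-g_i')(\sigma-\sigma')\ge0.$$
This is clear if $\sigma'=\sigma_k$. If $\sigma'>\sigma_k$, then (4.2) and the monotonicity of $\Phi$ give an index with $g_i'>c_i^k+2b_k\ge g_i+b_k$. If $\sigma'<\sigma_k$, they give an index with $g_i'<c_i^k-2b_k\le g_i-b_k$. The claim follows.

Apply (4.5) to this index with $s=\sigma_k$, exchanging the two points if necessary. We find that $y_i-y_i'$ has the sign of $g_i-g_i'$, and
$$|y_i-y_i'|\ge\frac{\eta\sigma_k}4\Big|\chi\Big(\frac{g_i-c_i^k}{2b_k}\Big)-\chi\Big(\frac{g_i'-c_i^k}{2b_k}\Big)\Big|\ge\frac{\eta\sigma_kD}{8b_k}.$$
The last inequality uses $|g_i-c_i^k|\le b_k$ and $D\le b_k$. Multiplication by $|g_i-g_i'|\ge D$ gives (b). □

We can now prove the converse of the main theorem.

**Theorem 4.3.** *Let $p>0$, $\xi\ge2$, $n\ge2$, $1\le m\le n$ and $d=\min\{m,n-1\}$. Let $(r_k)$ be admissible, and let $a_k\ge0$ satisfy $\sum_ka_k^{\xi d}<\infty$. Then there exist a bounded box $C\subset\mathbb R^n$ and a mapping $F$, satisfying* (A1) *and* (A2′) *for some $\alpha>0$, such that $\bar x=0$, exactly $m$ constraints are active, and*
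$$\|x_{r_k}-\bar x\|\ge\|\mathrm{Pr}_C(x_{r_k})-\bar x\|=a_kr_k^{-p/\xi}\quad\text{for all }k. \tag{4.7}$$
*If $\xi=2$ and $d=1$, then $F$ can be chosen strongly monotone.*

*Proof. Step 1. Choice of the data.* For $0\le\gamma<1$, let $Y_k(\gamma)$ be the positive root $z$ of
$$z^{\xi-1}+r_kz^{1/p}=1-\gamma, \tag{4.8}$$
and put $\sigma_k=Y_k(0)$. The sequence $(\sigma_k)$ decreases strictly to zero, and $r_k^p\sigma_k=(1-\sigma_k^{\xi-1})^p\to1$. Hence $\sup_k\sigma_{k+1}/\sigma_k<1$, and we can fix $\eta$ as in Lemma 4.2.

Let $\kappa=\max\{p,1\}$. At $z=(1-\gamma)^\kappa\sigma_k$, the left-hand side of (4.8) is at most $1-\gamma$. Therefore
$$(1-\kappa\gamma)\sigma_k\le(1-\gamma)^\kappa\sigma_k\le Y_k(\gamma)\le\sigma_k.$$
Apply Lemma 4.1 with $\beta_k=a_k^\xi+2^{-k}$ and $\varepsilon=\eta/(8\kappa)$, and put $y_i^k=Y_k(c_i^k)$. Then $|y_i^k-\sigma_k|\le\eta\sigma_k/8$, so Lemma 4.2 provides a mapping $G$.

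Put $t_k=a_kr_k^{-p/\xi}$. Then $t_k\to0$, and $t_k^\xi\le K\sigma_kb_k$ for some constant $K>0$. Define
$$\phi=\sup_k\phi_k,\qquad\phi_k(y)=t_k\Big[1-\frac{\|G(y)-c^k\|_\infty}{b_k}\Big]_+.$$
The function $\phi$ is continuous. We have $\phi(0)=0$ because $\|c^k\|_\infty\ge3b_k$, and $\phi(y^k)=t_k$ by (4.1).

With $c_0=\eta/(8K)$, any two points satisfy
$$\max_i\Delta y_i\,\Delta G_i\ge c_0|\Delta\phi|^\xi. \tag{4.9}$$
Since $|\Delta\phi|\le\sup_k|\Delta\phi_k|$, it suffices to check this for each $\phi_k$. If $\phi_k$ vanishes at both points, we use that the left-hand side is nonnegative by (a). Otherwise (b) applies to one of the two points, and we conclude from
$$|\Delta\phi_k|^\xi\le t_k^\xi\min\{1,\|\Delta G\|_\infty/b_k\}^\xi\le K\sigma_kb_k\min\{1,\|\Delta G\|_\infty/b_k\}^2.$$

*Step 2. The mapping $F$.* Let $J(s)=|s|^{\xi-2}s$. We use the elementary inequality $|J(s)-J(s')|\ge2^{2-\xi}|s-s'|^{\xi-1}$. For $x=(t,y,z)\in\mathbb R\times\mathbb R^d\times\mathbb R^{n-d-1}$, set
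$$F(x)=\Big(c_0J(t-\phi(y)),\ \big(J(y_i)+G_i(y)-1\big)_{i=1}^d,\ \big(J(z_i)\big)_{i=1}^{n-d-1}\Big).$$
This mapping is continuous. For two points, let $M$ be the left-hand side of (A2′). The monotonicity of $J$, property (a) and (4.9) give
$$M\ge2^{2-\xi}\|\Delta z\|_\infty^\xi,\qquad M\ge2^{2-\xi}3^{-\xi}\|\Delta y\|_\infty^\xi,\qquad M\ge c_0|\Delta\phi|^\xi.$$

If $|\Delta t|\le2|\Delta\phi|$, the third inequality gives $M\ge c_02^{-\xi}|\Delta t|^\xi$. Otherwise $\Delta t-\Delta\phi$ has the sign of $\Delta t$ and modulus at least $|\Delta t|/2$. The first component of $F$ then gives $M\ge c_02^{3-2\xi}|\Delta t|^\xi$. Thus (A2′) holds.

If $\xi=2$ and $d=1$, then (4.9) yields
$$\begin{aligned}\langle\Delta F,\Delta x\rangle&\ge c_0\big((\Delta t)^2-\Delta t\,\Delta\phi+(\Delta\phi)^2\big)+(\Delta y)^2+\|\Delta z\|^2\\&\ge\min\{c_0/2,1\}\,\|\Delta x\|^2,\end{aligned}$$
so $F$ is strongly monotone.

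*Step 3. The box and the solutions.* Let $A=1+\sup_kt_k$ and
$$C=C_0\times[-1,0]^d\times[-1,1]^{n-d-1},$$
where $C_0=[-A,A]$ if $m<n$ and $C_0=[0,A]$ if $m=n$. The components of $F(0)$ are $-1$ in the $y$-directions and zero in the others. Hence $\bar x=0$ solves (1.1), with exactly $m$ active constraints.

Since $G(y^k)=c^k$ and $\phi(y^k)=t_k\in C_0$, equation (4.8) shows that $(t_k,y^k,0)$ solves (1.2) for $r=r_k$. By uniqueness, this point is $x_{r_k}$. Its projection onto $C$ is $(t_k,0,0)$, which proves (4.7). □

**4.3. Comments.** We have $\|\mathrm{Pr}_C(x_r)-\bar x\|\le\|x_r-\bar x\|$, and the two quantities differ by $O(r^{-p})$ according to (2.1). For a fixed admissible sequence, Theorems 2.6, 2.7 and 4.3 therefore identify the sequences
$$\big(r_k^{p/\xi}\|\mathrm{Pr}_C(x_{r_k})-\bar x\|\big)_k$$
which can occur. For every $p>0$, they are exactly the nonnegative elements of the spaces in Table 1.

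| Continuous mappings on $\mathbb R^n$, $n\ge2$ | Exact space |
|---|---|
| strongly monotone ($\xi=2$) | $\ell^2$ |
| uniform $\xi$-P, with $m\ge1$ active constraints | $\ell^{\xi\min\{m,n-1\}}$ |
| uniform $\xi$-P, with any number of active constraints | $\ell^{\xi(n-1)}$ |

Table 1.

For these classes, the choices $a_k=(k+1)^{-\beta}$ with $\beta>1/q$ show that the exponent $1/q$ in Theorem 3.1 cannot be increased.

The exceptional iterations in that theorem cannot be removed either. Given any positive sequence $\varepsilon_k\to0$, choose $k_1<k_2<\dots$ with $\varepsilon_{k_h}\le4^{-h}$. Put $a_{k_h}=2^{-h}$, and $a_k=0$ for the other indices. Theorem 4.3 then gives a problem whose scaled errors are not $O(\varepsilon_k)$.

These optimality statements concern continuous mappings, as in assumption (A1) of [5]. They do not exclude the faster rates available under Lipschitz continuity, such as that of [11].

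## 5. Conclusion

For continuous uniform $\xi$-P-functions on a box, and for geometrically increasing parameters, we have determined which error sequences the projected penalty iterates can have. The scaled errors are subject to a single summability condition. Its exponent depends on the number of active constraints and comes from a packing of cubes. For continuous strongly monotone mappings the condition is square summability in every dimension $n\ge2$. For the penalty of Kebaili and Benterki, the whole error curve then satisfies the integral estimate (2.7), with the best possible constant and with no restriction on the position of the box.
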